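# Multistep SOR preconditioning of nearly linear length for structurally symmetric singular M-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of successive overrelaxation (SOR) updates of single unknowns, each with its own relaxation parameter, can precondition the generalized minimal residual (GMRES) method. Let $A$ be an irreducible singular M-matrix of order $n$, and let $L=\lceil\log_2(n\mu)\rceil$, where $\mu$ bounds the ratios among the nonzero entries of $A$ and among the entries of each of its left and right null vectors. If the nonzero pattern of $A$ is symmetric, we prove that there is a sequence of $O(nL^3)$ updates with which GMRES reduces the residual of every consistent system by a factor $\varepsilon$ in $L^{O(1)}\log(1/\varepsilon)$ iterations. The parameters are real but may lie outside $(0,2)$. For graph Laplacians with bounded weight ratio, bounded degree and minimum degree at least three, $O(n\log^7n)$ updates with parameters in $(0,2)$ suffice, whereas without GMRES order $n^{3/2}$ such updates can be necessary. The proof also shows that, for any nonzero pattern, a diagonal scaling of $A$ has a preconditioner $\Phi\Phi^{\mathsf T}$ with the same iteration bound, where $\Phi$ has $O(L^3)$ nonzeros per row. These are existence results in exact arithmetic.

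## 1 Introduction

We study consistent linear systems
$$
Ax=b,\qquad b\in\mathcal R(A),\tag{1.1}
$$
where $A\in\mathbb R^{n\times n}$, $n\ge3$, is an irreducible singular M-matrix and $\mathcal R(A)$ is its range. Such systems come from Markov chains, from convection–diffusion problems with Neumann boundary conditions, and from graph Laplacians.

The simplest operation on (1.1) is the *SOR step*
$$
x_i\leftarrow x_i+\omega\,(b-Ax)_i/a_{ii},
$$
which multiplies the error by $R_i(\omega)=I-\omega e_ie_i^{\mathsf T}A/a_{ii}$. We call a sequence of $\ell$ such steps, with prescribed indices and parameters, a *schedule* of length $\ell$. One SOR sweep has length $n$. The *iteration matrix* $H$ of a schedule is the product of its factors $R_i(\omega)$. It is *semiconvergent* if $\lim_kH^k$ exists.

Applied to $Az=r$ from $z=0$, a schedule returns $z=Cr$, where $CA=I-H$. GMRES with the right preconditioner $C$ has residuals
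$$
\|r_k\|_2=\min_{\deg p\le k,\ p(0)=1}\|p(AC)r_0\|_2 .\tag{1.2}
$$
If $AC$ is nonsingular on $\mathcal R(A)$, then GMRES does not break down before it determines a solution [5].

Morikuni [15] studied preconditioning by several iterations of one matrix splitting. He proved that semiconvergence prevents breakdown [15, Theorem 2.4]. He also showed that, for the same total number of splitting iterations, the search space is contained in the one obtained with a single inner iteration [15, Proposition 2.6]. Repeating a splitting thus saves orthogonalizations, but it cannot save sweeps. This leaves open how powerful multistep preconditioning is when the steps are allowed to differ.

The classical bounds for SOR grow as a power of the condition number. For the model problem with mesh size $h$, optimal SOR takes $O(h^{-1})$ sweeps [18], and symmetric SOR with conjugate gradients takes $O(h^{-1/2})$ sweeps [2]. For general semidefinite matrices, the reordering bounds of Oswald and Zhou [16] are linear in the condition number. Preconditioners of nearly linear size are known for undirected Laplacians [17] and for Markov chains [6, 7], but they operate with auxiliary graphs or approximate LU factors.

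We show that SOR steps on the given equations already reach nearly linear complexity. Let $x^\circ$ and $y^\circ$ be positive right and left null vectors of $A$. For each of $A$, $x^\circ$ and $y^\circ$, form the ratio of the largest to the smallest modulus of its nonzero entries. Let $\mu$ be the largest of the three ratios, and put
$$
L=\lceil\log_2(n\mu)\rceil .
$$
If $A$ is *structurally symmetric*, that is, $a_{ij}\ne0$ exactly when $a_{ji}\ne0$, then a semiconvergent schedule of length $O(nL^3)$ with real parameters makes GMRES converge in $L^{O(1)}\log(1/\varepsilon)$ iterations (Theorem 4.3). No reversibility, geometry or smoothness of coefficients is assumed. When $\mu\le n^{O(1)}$, the total number of steps is that of polylogarithmically many sweeps for any fixed accuracy.

For Laplacians with bounded weight ratio, bounded degree and minimum degree at least three, the parameters can be kept in $(0,2)$ (Theorem 5.1). In that range the schedule cannot in general be used alone with the same efficiency (Proposition 5.2).

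The main step needs no structural symmetry. After diagonal scaling, every irreducible singular M-matrix has a symmetric preconditioner $\Phi\Phi^{\mathsf T}$, with $O(L^3)$ nonzeros in each row of $\Phi$, that gives condition number $L^{O(1)}$ on the range (Theorem 3.3). Applying it takes two sparse matrix–vector products and no triangular solves or recursion.

The proof uses several known ideas.

- The form $\Phi\Phi^{\mathsf T}$ is that of Bramble, Pasciak and Xu [4]. We recall that sparse approximate square roots of undirected Laplacian pseudoinverses have also been considered in the algorithms literature, and we claim no priority for that intermediate step.
- Distances between random walk distributions are bounded by entropy differences, as in [3]. Sparse covers are obtained by ball growing [1, 14].
- Repeated squaring of a chain is central in [6]. Lemma 3.1 below is a discrete endpoint version of Kato's comparison of fractional powers of an accretive operator and its adjoint [12].
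- Section 5 uses the Solovay–Kitaev argument [8, 13].

The solvers in [6, 7, 17] come with fast setup algorithms. We do not bound the cost of finding a schedule, and our exponents of $L$ are large.

The paper proceeds as follows. Section 2 gives a sparse multilevel decomposition for symmetric Laplacians. Section 3 derives the sparse preconditioner and its convergence bound in the nonsymmetric case. Section 4 realizes this preconditioner by SOR steps. Section 5 treats parameters in $(0,2)$, and Section 6 concludes.

We write $X\lesssim X'$ if $X\le cX'$ for an absolute constant $c$. Products and functions of vectors are taken entrywise, $\mathbf 1$ is the vector of ones, and $0<\varepsilon\le1/2$.

## 2 A sparse multilevel decomposition for symmetric Laplacians

Let $Y$ be the Laplacian of a connected undirected graph with weights $w_{ij}\ge0$. The graph may be dense. Put
$$
\|v\|_Y^2=v^{\mathsf T}Yv=\sum_{i<j}w_{ij}(v_i-v_j)^2,\qquad \|v\|_D^2=v^{\mathsf T}Dv,
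$$
where $D=\operatorname{diag}(d_i)$ is the diagonal of $Y$. In this section, $L\ge2$ is any integer such that
$$
\sum_id_i\le2^L\min_id_i,\qquad \min_c\|v-c\mathbf 1\|_D^2\le2^L\|v\|_Y^2\quad\text{for all }v.\tag{2.1}
$$
In particular, $n\le2^L$. For a scale $t\ge1$, define
$$
N_t(v)^2=\|v\|_Y^2+\frac1t\|v\|_D^2,\qquad G=(I+tD^{-1}Y)^{-1},\qquad \rho(i,j)=\frac12\sum_k|G_{ik}-G_{jk}| .
$$
The matrix $G$ is entrywise positive, stochastic, and self-adjoint in the $D$-inner product. It satisfies $YG=D(I-G)/t$. The metric $\rho$ is the total variation distance between its rows.

We begin by showing that edges are short in this metric in an averaged sense.

**Lemma 2.1.** *For every $g\in\mathbb R^n$,*
$$
\sum_{i,j}w_{ij}\,\rho(i,j)^2g_i^2\le L\,N_t(g)^2 .
$$

*Proof.* Let $S_i=-\sum_kG_{ik}\ln G_{ik}\in[0,L]$ be the entropy of row $i$. The identity for $YG$ gives
$$
\sum_jw_{ij}G_{jk}=d_iG_{ik}-\frac{d_i}t(\delta_{ik}-G_{ik}).
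$$
Pinsker's inequality therefore yields
$$
2\sum_jw_{ij}\rho(i,j)^2\le\sum_jw_{ij}\sum_kG_{jk}\ln\frac{G_{jk}}{G_{ik}}=(YS)_i+\frac{d_i}t(S_i+\ln G_{ii}).
$$
Put $h=S+L\mathbf 1$, so that $L\le h_i\le2L$. The right-hand side is at most $((Y+D/t)h)_i$. Moreover,
$$
\sum_i\frac{g_i^2}{h_i}(Yh)_i=\sum_{i<j}w_{ij}\Bigl(g_i^2+g_j^2-\frac{h_j}{h_i}g_i^2-\frac{h_i}{h_j}g_j^2\Bigr)\le\|g\|_Y^2 .
$$
Hence
$$
2\sum_{i,j}w_{ij}\rho(i,j)^2g_i^2\le2L\sum_i\frac{g_i^2}{h_i}\bigl((Y+D/t)h\bigr)_i\le2L\,N_t(g)^2 .\qquad\square
$$

**Lemma 2.2.** *For each $t\ge1$ there are nonnegative vectors $\theta_p$ with $\sum_p\theta_p=\mathbf 1$, at most $L+1$ of which are nonzero at any vertex, such that:*

*(a) $\sum_pN_t(\theta_pg)^2\lesssim L^5N_t(g)^2$ for every $g$;*

*(b) for every $v$ there are scalars $m_p$ with $\sum_pN_t(\theta_p(v-m_p\mathbf 1))^2\lesssim L^6\|v\|_Y^2$.*

*For $t=1$ one can take the coordinate vectors, with $m_p=v_p$. For $t=2^L$ one can take the single vector $\mathbf 1$.*

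*Proof.* The two special cases follow from $\sum_pN_1(g_pe_p)^2=2\|g\|_D^2$ and from (2.1). The general case has three steps.

*Step 1: the partition of unity.* Let $s=1/(6L)$, and let $\mathcal B(i,r)$ be the closed $\rho$-ball of radius $r$ about $i$. We cover the vertices by *cores* in rounds.

At the start of a round, let $U$ be the set of uncovered vertices. While $U$ is nonempty, choose $i\in U$ and the least integer $k\ge0$ with
$$
|U\cap\mathcal B(i,(k+1)s)|\le2\,|U\cap\mathcal B(i,ks)| .
$$
Then $k\le L$. Declare $U\cap\mathcal B(i,ks)$ a core, and delete $\mathcal B(i,(k+1)s)$ from $U$. Each round covers at least half of the uncovered vertices, so there are at most $L+1$ rounds. Cores of the same round are more than $s$ apart.

For each core $U_p$, put
$$
\tau_p(i)=\max\{0,\,1-2\rho(i,U_p)/s\},\qquad \theta_p=\tau_p\Big/\sum_q\tau_q .
$$
Supports from the same round are disjoint. Each support has diameter at most $(2L+1)s\le1/2$. Since $\sum_q\tau_q\ge\mathbf 1$,
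$$
\sum_p|\theta_p(i)-\theta_p(j)|\le2\sum_p|\tau_p(i)-\tau_p(j)|\lesssim L^2\rho(i,j).\tag{2.2}
$$

*Step 2: a product estimate.* Suppose that $|v_i-m_p|\le|g_i|$ whenever $\theta_p(i)>0$. We claim that
$$
\sum_pN_t(\theta_p(v-m_p\mathbf 1))^2\lesssim\|v\|_Y^2+L^5N_t(g)^2 .\tag{2.3}
$$
The $D$-norm terms sum to at most $\|g\|_D^2/t$. If $\theta_p(i)>0$, the difference of $\theta_p(v-m_p\mathbf 1)$ across an edge $\{i,j\}$ is
$$
\theta_p(j)(v_i-v_j)+(\theta_p(i)-\theta_p(j))(v_i-m_p).
$$
If only $\theta_p(j)$ is positive, exchange $i$ and $j$. By (2.2), the sum over $p$ of the squared differences is
$$
\lesssim(v_i-v_j)^2+L^4\rho(i,j)^2(g_i^2+g_j^2).
$$
Lemma 2.1 now proves (2.3). Taking $v=g$ and $m_p=0$ proves (a).

*Step 3: local oscillation.* We may assume that $v$ is not constant. Let $f=Gv$ and $\sigma=G(v^2)-f^2$. Thus $f_i$ and $\sigma_i$ are the mean and the variance of $v$ under row $i$ of $G$.

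If $\rho(i,j)\le1/2$, the measure $\min(G_{i\cdot},G_{j\cdot})$ has mass at least $1/2$. The triangle inequality in its $L^2$ space gives
$$
|f_i-f_j|\le\sqrt2\,(\sqrt{\sigma_i}+\sqrt{\sigma_j}).
$$
Let $m_p$ be the value of $f$ at a vertex that minimizes $\sigma$ on the support of $\theta_p$. Put
$$
h_0=\frac{t\|v\|_Y^2}{\sum_id_i},\qquad h=\sigma+h_0\mathbf 1,\qquad g=|v-f|+3\sqrt h .
$$
Then the hypothesis of Step 2 holds. It remains to prove $N_t(g)^2\lesssim L\|v\|_Y^2$.

Expanding $v$ in eigenvectors of $D^{-1}Y$ gives
$$
N_t(v-f)^2\le\|v\|_Y^2,\qquad \frac1t\mathbf 1^{\mathsf T}D\sigma=\frac{\|v\|_D^2-\|f\|_D^2}t\le2\|v\|_Y^2 .\tag{2.4}
$$
Hence $N_t(|v-f|)^2\le\|v\|_Y^2$ and $\|\sqrt h\|_D^2/t\le3\|v\|_Y^2$.

Next, $YG=D(I-G)/t$ implies
$$
\bigl((Y+D/t)\sigma\bigr)_i=\sum_jw_{ij}(f_i-f_j)^2+\frac{d_i}t(v_i-f_i)^2\ge0 .
$$
By (2.4), these numbers sum to at most $2\|v\|_Y^2$. By (2.1),
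$$
\sigma_i\le\min_c\max_k(v_k-c)^2\le\frac{2^L\|v\|_Y^2}{\min_kd_k}\le4^Lh_0 .
$$
Thus $z=\ln(h/h_0)$ satisfies $0\le z_i\lesssim L$. Using $4(\sqrt a-\sqrt b)^2\le(a-b)\ln(a/b)$, we obtain
$$
4\|\sqrt h\|_Y^2\le z^{\mathsf T}Y\sigma\le z^{\mathsf T}(Y+D/t)\sigma\lesssim L\|v\|_Y^2 .
$$
This proves (b). $\square$

**Theorem 2.3.** *Assume (2.1). There is a family of nonnegative, nonconstant vectors $\varphi_j$ with the following properties. It contains a positive multiple of each $e_i$. Each vertex lies in $O(L^3)$ of the supports. Every $v$ can be written as*
$$
v=c\mathbf 1+\sum_jc_j\varphi_j,\qquad\sum_jc_j^2\|\varphi_j\|_Y^2\le\Lambda\|v\|_Y^2,\tag{2.5}
$$
*with $\Lambda=O(L^{12})$.*

*Proof.* Take the vectors $\theta_{k,p}$ of Lemma 2.2 for $t=2^k$, $0\le k\le L$, with the special choices at both ends. The family consists of the nonconstant products $\theta_{k,p}\theta_{k+1,q}$. Each vertex lies in at most $L(L+1)^2$ supports, and $k=0$ supplies multiples of all $e_i$.

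Given $v$, put $v^{(k)}=\sum_pm_{k,p}\theta_{k,p}$. Then $v^{(0)}=v$, the vector $v^{(L)}$ is constant, and
$$
v^{(k)}-v^{(k+1)}=\sum_{p,q}(m_{k,p}-m_{k+1,q})\,\theta_{k,p}\theta_{k+1,q}.
$$
The $(p,q)$ term equals
$$
\theta_{k,p}\bigl[\theta_{k+1,q}(v-m_{k+1,q}\mathbf 1)\bigr]-\theta_{k+1,q}\bigl[\theta_{k,p}(v-m_{k,p}\mathbf 1)\bigr].
$$
Since $N_{2t}^2\le N_t^2\le2N_{2t}^2$, we can apply Lemma 2.2(a) to the outer factors and Lemma 2.2(b) to the brackets. The squared $Y$-seminorms of the terms therefore sum to $O(L^{11})\|v\|_Y^2$. Summing over $k$ completes the proof. $\square$

We shall use (2.5) in dual form. Consider any family of nonconstant vectors that satisfies (2.5) and has at most $M$ supports at each vertex. Normalize it by $\|\varphi_j\|_Y=1$, and put $B=\sum_j\varphi_j\varphi_j^{\mathsf T}$. For $r\perp\mathbf 1$, let $\|r\|_*=\sup\{r^{\mathsf T}v:\|v\|_Y\le1\}$. Then
$$
\Lambda^{-1}\|r\|_*^2\le r^{\mathsf T}Br\le2M\|r\|_*^2 .\tag{2.6}
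$$
The first inequality follows from (2.5) and the Cauchy–Schwarz inequality. For the second, each edge meets at most $2M$ supports, so $\|\sum_jc_j\varphi_j\|_Y^2\le2M\sum_jc_j^2$. Now take $c_j=\varphi_j^{\mathsf T}r$.

## 3 A sparse preconditioner for singular M-matrices

We return to the matrix $A$ and the number $L$ of Section 1. The matrix
$$
\operatorname{diag}(y^\circ)\,A\,\operatorname{diag}(x^\circ)
$$
has zero row and column sums. We call it the *balanced form*. The moduli of its nonzero entries have ratio at most $\mu^3$. In this section $A$ denotes the balanced form, so $\mathcal R(A)=\mathbf 1^\perp$. The *graph of $A$* is undirected and joins $i\ne j$ if $a_{ij}\ne0$ or $a_{ji}\ne0$. Structural symmetry is not assumed.

Let $D=\operatorname{diag}(a_{ii})$ and $\langle u,v\rangle=u^{\mathsf T}Dv$, with norm $\|\cdot\|$ and adjoint $*$. The matrix $I-D^{-1}A$ is stochastic with invariant measure $(a_{ii})_i$, so it is a contraction in this norm. Consequently, $P=I-\tfrac12D^{-1}A$ satisfies
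$$
\|Pv\|^2\le\|v\|^2-\tfrac12v^{\mathsf T}Av .
$$
We have $v^{\mathsf T}Av=\tfrac12\sum_{i\ne j}|a_{ij}|(v_i-v_j)^2$. Following a path from a largest to a smallest entry of $v$ gives
$$
v^{\mathsf T}Av\ge2^{-O(L)}\|v\|^2\qquad\text{if }\langle v,\mathbf 1\rangle=0 .\tag{3.1}
$$
This subspace is invariant under $P$. Hence there is an integer $m=O(L)$ such that $P^{2^m}$ has norm at most $1/2$ on it.

Define
$$
Z_k=I-P^{2^k},\qquad E_k(v)=\langle v,Z_kv\rangle=\frac12\sum_{i,j}a_{ii}(P^{2^k})_{ij}(v_i-v_j)^2,
$$
$$
\|v\|_Y^2=\sum_{k=0}^m2^{-k}E_k(v).
$$
The last formula defines a symmetric Laplacian $Y$. Since $\frac12v^{\mathsf T}Av\le\|v\|_Y^2\le4\|v\|^2$, its diagonal lies between $D/2$ and $4D$. By (3.1), it satisfies (2.1) with $O(L)$ in place of $L$.

The next lemma reduces the nonsymmetric problem to $Y$.

**Lemma 3.1.** *For every $v$,*
$$
(m+1)^{-2}\|v\|_Y\le\|Av\|_*\le4\|v\|_Y .
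$$

*Proof.* We may assume $\langle v,\mathbf 1\rangle=0$. Then $\|v\|^2\le2E_m(v)$. Since $P$ is a contraction, both $\|Z_ku\|^2$ and $\|Z_k^*u\|^2$ are at most $2E_k(u)$ for every $u$. Define a seminorm by
$$
|u|^2=\sum_{k=0}^m2^{-k}\|Z_k^*u\|^2\le2\|u\|_Y^2 .
$$
The identity $Z_{k+1}=2Z_k-Z_k^2$ gives, for $0\le l\le m$,
$$
2^{-l}Z_l=\sum_{k=l}^{m-1}2^{-k-1}Z_k^2+2^{-m}Z_m .
$$
Therefore
$$
2^{-l}|\langle u,Z_lv\rangle|\le\sum_{k=l}^m2^{-k}\|Z_k^*u\|\sqrt{2E_k(v)}\le\sqrt2\,|u|\,\|v\|_Y .\tag{3.2}
$$
As $u^{\mathsf T}Av=2\langle u,Z_0v\rangle$, the case $l=0$ proves the upper bound.

Taking $u=v$ in (3.2) and summing over $l$ gives
$$
\|v\|_Y\le\sqrt2\,(m+1)|v| .\tag{3.3}
$$
Both sides are unchanged by adding a constant vector, so (3.3) holds for all vectors.

Now put $S_k=2^{-k}\sum_{0\le j<2^k}P^j$ and $u=\sum_{k=0}^mS_k^*v$. Since $S_kZ_0=2^{-k}Z_k$, we have $u^{\mathsf T}Av=2\|v\|_Y^2$. Each $S_k^*$ is a contraction that commutes with every $Z_l^*$, so $|u|\le(m+1)|v|$. By (3.3), $\|u\|_Y\le2(m+1)^2\|v\|_Y$. This proves the lower bound. $\square$

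SOR steps act along the graph of $A$, whereas $Y$ can be dense. We therefore need supports that are connected in the graph of $A$.

**Lemma 3.2.** *Let $\varphi^{(1)},\varphi^{(2)},\dots$ be the restrictions of a vector $\varphi$ to the connected components of its support in the graph of $A$. Then*
$$
\sum_a\|\varphi^{(a)}\|_Y^2\le8(m+1)^2\|\varphi\|_Y^2 .
$$

*Proof.* Let $\xi_0,\xi_1,\dots$ be the Markov chain $P$ with initial measure $(a_{ii})_i$. Write $\mathbb E$ for integration against this unnormalized stationary law. Fix $k\le m$, and let $\Delta$ be the oscillation of $\varphi(\xi_s)$ over $0\le s\le2^k$.

A trajectory between two different components passes through a zero of $\varphi$. Hence, in all cases,
$$
\sum_a\bigl(\varphi^{(a)}(\xi_0)-\varphi^{(a)}(\xi_{2^k})\bigr)^2\le2\Delta^2 .
$$
Every subinterval of $[0,2^k]$ with integer endpoints splits into at most $2(k+1)$ distinct dyadic intervals. Thus $\Delta^2$ is at most $2(k+1)$ times the sum of the squared increments of $\varphi(\xi_s)$ over all dyadic subintervals. By stationarity,
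$$
\sum_aE_k(\varphi^{(a)})\le\mathbb E\Delta^2\le2(k+1)\sum_{l=0}^k2^{k-l}\cdot2E_l(\varphi)\le4(k+1)2^k\|\varphi\|_Y^2 .
$$
Multiply by $2^{-k}$ and sum over $k$. $\square$

**Theorem 3.3.** *Let $A$ be the balanced form of an irreducible singular M-matrix. There is a nonnegative matrix $\Phi$ with $n$ rows and rank $n$ such that:*

*(a) each row has $O(L^3)$ nonzeros, and the support of each column is connected in the graph of $A$;*

*(b) with $B=\Phi\Phi^{\mathsf T}$ and $\|r\|_B^2=r^{\mathsf T}Br$, the restriction $T$ of $AB$ to $\mathcal R(A)$ satisfies*
$$
r^{\mathsf T}BTr>0\quad(0\ne r\in\mathcal R(A)),\qquad\|T\|_B\|T^{-1}\|_B=O(L^{19}).
$$

*Proof.* Apply Theorem 2.3 to $Y$ and split each vector as in Lemma 3.2. Normalize the resulting vectors in $\|\cdot\|_Y$ and take them as the columns of $\Phi$. Then (a) holds. The rank is $n$ because multiples of all coordinate vectors occur.

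The new family satisfies (2.5) with $\Lambda=O(L^{14})$. By (2.6),
$$
b_-\|r\|_*^2\le\|r\|_B^2\le b_+\|r\|_*^2\qquad(r\perp\mathbf 1),
$$
where $1/b_-=O(L^{14})$ and $b_+=O(L^3)$. Since $\|Br\|_Y=\sup_{0\ne s\perp\mathbf 1}s^{\mathsf T}Br/\|s\|_*$, it follows that
$$
\sqrt{b_-}\,\|r\|_B\le\|Br\|_Y\le\sqrt{b_+}\,\|r\|_B .
$$
Lemma 3.1 now gives
$$
(m+1)^{-2}b_-\|r\|_B\le\|Tr\|_B\le4b_+\|r\|_B .
$$
Finally, $r^{\mathsf T}BTr=(Br)^{\mathsf T}A(Br)\ge0$. Equality forces $Br$ to be constant. Then $r^{\mathsf T}Br=0$, so $r=0$. $\square$

### 3.1 Convergence bound

A condition number alone does not control GMRES. Together with the positivity in Theorem 3.3(b), it does.

**Corollary 3.4.** *Let $A$ and $B$ be as in Theorem 3.3. For $B'=B$, and for every $B'$ sufficiently close to $B$, GMRES with the right preconditioner $B'$ does not break down before determining a solution. It gives $\|r_k\|_2\le\varepsilon\|r_0\|_2$ after*
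$$
k=O\bigl(L^{19}(L+\log(1/\varepsilon))\bigr)\tag{3.4}
$$
*iterations, for all $b\in\mathcal R(A)$ and all initial iterates. The same holds for the unscaled system with the preconditioner $\operatorname{diag}(x^\circ)B'\operatorname{diag}(y^\circ)$.*

*Proof.* Let $\widehat T=\|T^{-1}\|_B\,T$, so that $\|\widehat T\|_B=O(L^{19})$ and $\|\widehat Tr\|_B\ge\|r\|_B$. Positivity implies
$$
\|e^{-s\widehat T}\|_B\le1\quad(s\ge0),\qquad\|(I+\widehat T)^{-1}\|_B\le1/\sqrt2 .
$$
In the formula
$$
(I+\widehat T)^{-1}=\int_0^\infty e^{-s}e^{-s\widehat T}\,ds,
$$
replace $e^{-s\widehat T}$ by $I$ for $s>4$. For $s\le4$, replace it by its Taylor polynomial of a degree $O(L^{19})$ that makes the error at most $0.04$. This gives a polynomial $q$ of degree $O(L^{19})$ with $q(0)=1$ and
$$
\|q(T)\|_B\le1/\sqrt2+2e^{-4}+0.04<0.8 .
$$
By continuity, $\|q(AB')\|_B\le0.9$ on $\mathcal R(A)$ when $B'$ is close to $B$. In particular, $AB'$ is nonsingular there.

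On $\mathcal R(A)$, the $B$-norm and the Euclidean norm are equivalent with distortion $2^{O(L)}$, by (2.6) and the bounds on $Y$ stated before Lemma 3.1. Using powers of $q$ in (1.2) proves (3.4). The unscaled preconditioned matrix is $\operatorname{diag}(y^\circ)^{-1}AB'\operatorname{diag}(y^\circ)$, which costs one more factor $\mu$ in the residual bound. $\square$

## 4 GMRES preconditioned by SOR steps with real parameters

In this section $A$ is a structurally symmetric irreducible singular M-matrix. For an edge $S=\{i,j\}$, put
$$
V_S=\operatorname{span}\{e_i,e_j\},\qquad K_S=\{v:(Av)_i=(Av)_j=0\}.
$$
Proper principal submatrices of $A$ are nonsingular M-matrices. Hence $\mathbb R^n=V_S\oplus K_S$.

**Lemma 4.1.** *Every invertible map that preserves $V_S$ and fixes $K_S$ pointwise is a product of at most $33$ factors $R_i(\omega)$ and $R_j(\omega)$ with real $\omega$.*

*Proof.* All these factors fix $K_S$ pointwise. Put $\alpha=-a_{ji}/a_{ii}>0$ and $\beta=-a_{ij}/a_{jj}>0$, so that $\nu=\alpha\beta\in(0,1)$. In the coordinates $((Av)_i,(Av)_j)$ on $V_S$, the steps with $\omega=1-t$ are
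$$
G_1(t)=\begin{pmatrix}t&0\\(1-t)\alpha&1\end{pmatrix},\qquad G_2(t)=\begin{pmatrix}1&(1-t)\beta\\0&t\end{pmatrix}.
$$
For $t\ne0$, their inverses are obtained by replacing $t$ by $1/t$. Let
$$
U=G_2\Bigl(\frac{3+\nu}{2+\nu}\Bigr)G_1\Bigl(\frac12\Bigr)G_2\Bigl(\frac12\Bigr),\qquad\alpha'=\frac{\nu(3+\nu)}4\,\alpha<\alpha .
$$
Direct multiplication shows that $U$ maps $(0,1)^{\mathsf T}$ to a multiple of itself, and $(1,-\alpha)^{\mathsf T}$ to a multiple of $(1,-\alpha')^{\mathsf T}$. The vectors $(0,1)^{\mathsf T}$ and $(1,-\alpha)^{\mathsf T}$ are eigenvectors of $G_1(t)$ with eigenvalues $1$ and $t$. It follows that
$$
G_1(1/t)\,U\,G_1(t)\,U^{-1}=\begin{pmatrix}1&0\\(t-1)(\alpha-\alpha')&1\end{pmatrix}.
$$
These products for $t\ge1$, together with their inverses, give every unit lower triangular matrix with eight factors. By symmetry, the same holds for unit upper triangular matrices.

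A $2\times2$ matrix of determinant one is a product of at most four unit triangular matrices. One more factor $G_1(t)$ supplies any nonzero determinant. $\square$

The next lemma shows that a coarse correction costs only a constant number of SOR steps per unknown in its support.

**Lemma 4.2.** *Let $\Omega$ be a connected set of vertices. For a dense set of vectors $\varphi$ supported in $\Omega$, and for every $\tau\in\mathbb R$, the matrix $I-\tau\varphi\varphi^{\mathsf T}A$ is the iteration matrix of a schedule of length at most $132|\Omega|$.*

*Proof.* The case $|\Omega|=1$ is a single step. Otherwise, traverse a spanning tree of $\Omega$ by a closed walk $i_0,i_1,\dots,i_N=i_0$, where $N=2(|\Omega|-1)$. Let $f_t$ be the restriction of $\varphi$ to $\{i_1,\dots,i_t\}$. Thus $f_0=0$ and $f_N=\varphi$.

Put $c=\varphi^{\mathsf T}A\varphi$. Choose
$$
u_t=f_t+\beta_te_{i_t},\qquad w_t=f_t+\gamma_te_{i_t}\qquad\text{with}\qquad w_t^{\mathsf T}Au_t=c .
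$$
For $t<N$, first choose $\gamma_t$ such that $w_t^{\mathsf T}Ae_{i_t}\ne0$, and then solve for $\beta_t$. For $t=N$, take $\beta_N=\gamma_N=0$. Denote the linear functional $w_t^{\mathsf T}A$ by $\lambda_t$.

Fix $t\ge1$ and let $S=\{i_{t-1},i_t\}$. The vectors $u_{t-1},u_t,w_{t-1},w_t,f_t$ agree outside $S$. Hence $u_{t-1}$, $u_t$ and $f_t$ have the same component $z_t$ in $K_S$. Also, $\lambda_{t-1}$, $\lambda_t$ and $f_t^{\mathsf T}A$ agree on $K_S$. Therefore
$$
\lambda_{t-1}(u_{t-1}-z_t)=\lambda_t(u_t-z_t)=c-f_t^{\mathsf T}Az_t .\tag{4.1}
$$
The right-hand side is a polynomial in the entries of $\varphi$. At $\varphi=e_{i_t}$ it equals $a_{i_ti_t}$, so it is not identically zero. Thus, for a dense set of $\varphi$, it is nonzero for all $t$.

For such $\varphi$, choose an invertible map of $V_S$ that sends $u_{t-1}-z_t$ to $u_t-z_t$ and sends $V_S\cap\ker\lambda_{t-1}$ onto $V_S\cap\ker\lambda_t$. Extend it by the identity on $K_S$, and call it $W_t$. By (4.1),
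$$
W_tu_{t-1}=u_t,\qquad\lambda_tW_t=\lambda_{t-1}.
$$
With $W=W_N\cdots W_1$, we obtain
$$
I-\tau\varphi\varphi^{\mathsf T}A=W\,(I-\tau u_0w_0^{\mathsf T}A)\,W^{-1}.
$$
The middle factor is one SOR step at $i_0$. Lemma 4.1 bounds the total length by $66N+1\le132|\Omega|$. $\square$

We can now prove the main result.

**Theorem 4.3.** *Let $A$ be a structurally symmetric irreducible singular M-matrix of order $n\ge3$. There is a schedule of length $O(nL^3)$ with real parameters, depending only on $A$, whose iteration matrix is semiconvergent. For all $b\in\mathcal R(A)$ and all initial iterates, GMRES preconditioned by this schedule does not break down before determining a solution, and it gives $\|r_k\|_2\le\varepsilon\|r_0\|_2$ after*
$$
k=O\bigl(L^{19}(L+\log(1/\varepsilon))\bigr)
$$
*iterations.*

*Proof.* SOR steps are invariant under diagonal scaling of the equations and of the unknowns. In view of the last assertion of Corollary 3.4, we may construct the schedule for the balanced form.

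Take $\Phi$ from Theorem 3.3. Perturb each column within its support to a vector $\tilde\varphi_j$ covered by Lemma 4.2, and put $\widetilde B=\sum_j\tilde\varphi_j\tilde\varphi_j^{\mathsf T}$. For small enough perturbations, $\widetilde B$ lies in an open neighborhood of $B$ where Corollary 3.4 applies. Moreover, by Theorem 3.3(b), all eigenvalues of $A\widetilde B$ on $\mathcal R(A)$ have positive real part.

Concatenating the schedules of Lemma 4.2 gives a schedule of length $O(nL^3)$ with
$$
H=\prod_j(I-\tau\tilde\varphi_j\tilde\varphi_j^{\mathsf T}A)=I-\tau B_\tau A,\qquad B_\tau\to\widetilde B\quad(\tau\to0).
$$
Since $CA=I-H$, its preconditioning matrix agrees with $\tau B_\tau$ on $\mathcal R(A)$. A nonzero scalar factor does not change the GMRES iterates. Hence Corollary 3.4 gives the assertions on GMRES for small $\tau>0$.

For small $\tau>0$, the $n-1$ nonzero eigenvalues $\lambda$ of $B_\tau A$ satisfy $|1-\tau\lambda|<1$. The remaining eigenvalue of $H$ is the simple eigenvalue $1$. Thus $H$ is semiconvergent. $\square$

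If $A$ is not structurally symmetric, apply Lemma 4.2 to the symmetric part of its balanced form instead. That matrix has the same graph and the same range as the balanced form. The resulting inner iteration again returns $\tau B_\tau r$ for $r\perp\mathbf 1$, with $B_\tau\to\widetilde B$. The bounds on the length and on the number of GMRES iterations therefore hold for every nonzero pattern, provided that the steps are applied to this symmetric part.

### 4.1 Computational complexity

A schedule of length $\ell$ has $\operatorname{rank}(I-H)\le\ell$. If GMRES is to solve all consistent systems, then $\ell\ge n-1$. The length in Theorem 4.3 is therefore optimal up to a factor $O(L^3)$.

One step reads one row of $A$. If the rows have a bounded number of nonzeros and the schedule is given, then $k$ GMRES iterations take $O(nL^3k+nk^2)$ operations. For $\mu\le n^{O(1)}$, the whole solve takes $n\log^{O(1)}(n/\varepsilon)$ operations. This is compatible with [15, Proposition 2.6], which concerns repetitions of a single splitting.

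## 5 Relaxation parameters in $(0,2)$

The parameters in Theorem 4.3 may be large or negative. We now keep them in the classical range for a class of symmetric matrices.

In this section and in the Appendix, $A$ is the Laplacian of a connected graph whose weights lie in $[1,K]$ and whose vertices have between $3$ and $K$ neighbors. Constants may depend on $K$. We work modulo constant vectors, with the inner product $(u,v)_A=u^{\mathsf T}Av$. We write $u^*=u^{\mathsf T}A$ and $\hat e_i=e_i/\sqrt{a_{ii}}$. Then $R_i(1)$ is an orthogonal projection, $R_i(2)$ is a reflection, and $R_i(\omega)$ is a contraction for $0\le\omega\le2$.

**Theorem 5.1.** *For such a Laplacian, there is a semiconvergent schedule of length $O(n\log^7n)$ with all parameters in $(0,2)$ and with the following property. For all $b\in\mathcal R(A)$ and all initial iterates, GMRES preconditioned by it does not break down before determining a solution, and it gives $\|r_k\|_2\le\varepsilon\|r_0\|_2$ after $O(\log^{15}n\,\log(n/\varepsilon))$ iterations.*

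*Proof.* For bounded $n$, one Gauss–Seidel sweep suffices, because GMRES then terminates within $n$ iterations [15]. Assume that $n$ is large.

Apply Theorem 2.3 with $Y=A$, and split the vectors into the connected components of their supports. These components are $A$-orthogonal, so (2.5) is preserved. After normalization we have unit vectors $\varphi_1,\dots,\varphi_J$ whose supports have total size $O(n\log^3n)$. By (2.6), the self-adjoint operator
$$
T=\sum_j\varphi_j\varphi_j^*
$$
has spectrum in $[b_-,b_+]$, where $1/b_-=O(\log^{12}n)$ and $b_+=O(\log^3n)$.

Let $\Omega_j$ be the support of $\varphi_j$. If $\Omega_j$ is the whole vertex set, subtract a constant from $\varphi_j$ so that it vanishes somewhere. Then all entries of all $\varphi_j$ have modulus at most $\sqrt n$.

Let $\mathcal I$ be a maximal independent set of vertices. The product $Q=\prod_{p\in\mathcal I}R_p(1)$ is an orthogonal projection, and $QR_p(1)=R_p(1)Q=Q$ for $p\in\mathcal I$. Put $\eta=n^{-c_0}$ with a sufficiently large constant $c_0$.

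Fix $j$, and choose $p\in\mathcal I$ in or adjacent to $\Omega_j$. Take a closed walk $p=i_0,\dots,i_N=p$ that covers $\Omega_j$, with $2\le N=O(|\Omega_j|)$. Let $f_t$ be the restriction of $\varphi_j$ to $\{i_1,\dots,i_t\}$. Since $\|f_t\|_A=O(n)$, we have $\|\eta f_t\|_A\le1$. We can therefore choose unit vectors
$$
g_t=\eta f_t+\beta_t\hat e_{i_t},\qquad g_0=\hat e_p .
$$
The difference $g_t-g_{t-1}$ is supported on an edge. If it is nonzero, the reflection along it maps $g_{t-1}$ to $g_t$. The product $W_j$ of these reflections thus satisfies $W_j\hat e_p=\eta\varphi_j+\beta_N\hat e_p$. Since $R_p(1)\hat e_p=0$,
$$
F_j:=R_p(1)\,W_jR_p(1)W_j^{-1}\,R_p(1)=R_p(1)\,(I-\eta^2\varphi_j\varphi_j^*)\,R_p(1).
$$
Expanding the product gives
$$
QF_J\cdots F_1Q=Q(I-\eta^2T+F)Q,\qquad\|F\|_A\le J^2\eta^4\le\eta^2b_-/4 .
$$

By Lemma A.1, each edge reflection can be approximated to any fixed inverse power of $n$ by $O(\log^4n)$ steps with $\omega=2$. Replace all reflections in this way, and then replace $2$ by a sufficiently close smaller number. All factors are contractions, so the errors add. We obtain a schedule of length $O(n\log^7n)$ with
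$$
H=Q(I-\eta^2T+F')Q,\qquad\|F'\|_A\le\eta^2b_-/2 .
$$
In particular, $\|H\|_A<1$. Since $H\mathbf 1=\mathbf 1$, the matrix $H$ is semiconvergent. Also, $AC$ is nonsingular on $\mathcal R(A)$.

Take
$$
q_k(z)=(1-z)\Bigl(1-\frac z{\eta^2b_+}\Bigr)^k .
$$
At $z=I-H$, the first factor annihilates the range of $I-Q$. On the range of $Q$, each of the other $k$ factors has norm at most $1-b_-/(2b_+)$. Hence
$$
\|q_k(I-H)\|_A\le\Bigl(1-\frac{b_-}{2b_+}\Bigr)^k .
$$
If $r_0=Ae$, then $q_k(AC)r_0=Aq_k(I-H)e$. The norms $\|Av\|_2$ and $\|v\|_A$ are equivalent within a factor $n^{O(1)}$, so (1.2) completes the proof. $\square$

In this parameter range, a schedule used as a solver can be polynomially slower than a schedule used as a preconditioner.

**Proposition 5.2.** *There are a constant $c>0$ and arbitrarily large unweighted graphs with degrees $3$ and $4$ on which every schedule with parameters in $[0,2]$ and $\|H\|_A\le1/2$ has length at least $cn^{3/2}$.*

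*Proof.* Take two copies of a cubic graph on $n/2$ vertices whose Laplacian has spectral gap bounded below by a positive constant [10]. Join them by one edge. Let $\Delta(v)$ be the difference between the means of $v$ on the two copies. On each copy, the Euclidean distance of $v$ from its mean is $O(\|v\|_A)$. Comparing the means through the joining edge gives $|\Delta(v)|\lesssim\|v\|_A$.

Start with the error equal to $1$ on one copy and $-1$ on the other. Then $\Delta=2$ initially, and every subsequent error has $A$-norm at most $2$.

During at most $n/4$ consecutive steps, the error changes by a vector $g$ with $\|g\|_A\le4$ that vanishes on at least half of each copy. The spectral gap gives $\|g\|_2=O(1)$, so $|\Delta(g)|=O(n^{-1/2})$. Reducing $|\Delta|$ below $1$ therefore takes $\Omega(n^{3/2})$ steps. If $\|H\|_A\le1/2$, a bounded number of repetitions of the schedule achieves this reduction. $\square$

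## 6 Conclusions

When the indices and parameters may vary from step to step, multistep SOR preconditioning reduces the total number of relaxation steps to $nL^{O(1)}\log(1/\varepsilon)$. With real parameters, this holds for every structurally symmetric irreducible singular M-matrix. With parameters in $(0,2)$, it holds for Laplacians with bounded weight ratio, bounded degree and minimum degree at least three. The underlying sparse preconditioner exists for every irreducible singular M-matrix.

The bounds are polylogarithmic in $n$ only if $L$ is, which excludes chains whose stationary probabilities vary exponentially in $n$. The construction uses the null vectors of $A$. We have not analyzed its setup cost or the effect of rounding errors, and we do not claim that these schedules are practical.

## Appendix

We use two published facts. An infinite, closed, irreducible subgroup of the orthogonal group $\mathrm O(m)$ that is topologically generated by reflections equals $\mathrm O(m)$ [9]. A finite irreducible reflection group of rank at least five has type $A$, $B$, $D$ or $E$, so the cosines between its roots lie in $\{0,\pm\frac12,\pm\frac1{\sqrt2},\pm1\}$ [11].

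**Lemma A.1.** *Let $A$ be as in Section 5, with $n$ sufficiently large in terms of $K$. Let $u\ne0$ be supported on an edge, and let $0<\delta<1/2$. The reflection along $u$ is within $\delta$, in the operator norm $\|\cdot\|_A$, of a product of $O(\log^4(1/\delta))$ factors $R_k(2)$.*

*Proof.* On every edge, $c_{kl}=|(\hat e_k,\hat e_l)_A|\ge K^{-2}$. If $c_{kl}>2/5$ for all neighbors $l$ of a vertex $k$, then
$$
\sqrt{a_{kk}}>\frac25\sum_{l\sim k}\sqrt{a_{ll}} .
$$
As $k$ has at least three neighbors, one of them has $\sqrt{a_{ll}}<\frac56\sqrt{a_{kk}}$. The diagonal entries lie in $[3,K^2]$. Hence an edge with $c_{kl}\le2/5$ occurs within bounded distance of every vertex.

Choose a connected proper subset $S$ of the vertices, of bounded size $m\ge5$, that contains such an edge and the support of $u$. A path leaving $S$ shows that $v_k^2\le m\|v\|_A^2$ for vectors $v$ supported in $S$. Thus the Gram matrix $\Gamma$ of $(\hat e_k)_{k\in S}$ belongs to the compact set of symmetric matrices defined by the following conditions:

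- the diagonal entries equal $1$, and the eigenvalues are at least $(mK)^{-2}$;
- the entries of modulus at least $K^{-2}$ form a connected graph;
- some off-diagonal entry has modulus in $[K^{-2},2/5]$.

All reflections under consideration act trivially on the orthogonal complement of the span of these $\hat e_k$. We may therefore identify the $\hat e_k$ with the columns of $\Gamma^{1/2}$.

For any $\Gamma$ in the compact set, an invariant subspace of the $m$ reflections contains each $\hat e_k$ or is orthogonal to it. By connectedness, the generated group is irreducible. By the third condition, it is infinite. It is therefore dense in $\mathrm O(m)$.

Fix a small $\delta_0>0$. For each $\Gamma$, finitely many words in the reflections form a $\delta_0/2$-net of $\mathrm O(m)$. The same words form a $\delta_0$-net for nearby Gram matrices. By compactness, words of uniformly bounded length form a $\delta_0$-net for every $\Gamma$.

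We refine this net by the Solovay–Kitaev argument [8]. First, every skew-symmetric $X$ is a commutator $[X_1,X_2]$ of skew-symmetric matrices of norm $O(\|X\|^{1/2})$. Indeed, after an orthogonal change of basis, $X$ is supported on the coordinate pairs $(1,2),(3,4),\dots$. Let $X_0$ generate rotations with distinct positive speeds in the pairs $(2,3),(4,5),\dots$, including $(m,1)$ if $m$ is even. The skew-symmetric matrices that commute with $X_0$ are supported on the latter pairs, so they are Frobenius-orthogonal to $X$. Since $[X_0,\cdot]$ is skew-adjoint, $X$ lies in its range. Rescaling the two factors proves the claim.

Suppose that words of length at most $\ell$ form a $\delta'$-net, with $\delta'\le\delta_0$. Given $O\in\mathrm O(m)$, choose such a word $W$ with $OW^{-1}=e^X$ and $\|X\|\le2\delta'$. Write $X=[X_1,X_2]$ as above, and choose words $U_a$ within $\delta'$ of $e^{X_a}$ for $a=1,2$. Then $U_a=I+X_a+O(\delta')$, and
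$$
U_1U_2U_1^{-1}U_2^{-1}=I+[U_1-I,\,U_2-I]\,U_1^{-1}U_2^{-1}=e^X+O(\delta'^{3/2}).
$$
The inverse of a word is its reversal. Hence words of length at most $5\ell$ form an $O(\delta'^{3/2})$-net. Iterating from a sufficiently small $\delta_0$ proves the lemma, because $\log5/\log(3/2)<4$. $\square$
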